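# How Fast Can Online Least-Squares Forget? No-Regret Weights Beyond the Forgetting Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Recursive least squares follows changing data by weighting the past geometrically, and this weighting is known to have sublinear regret. We ask which other weightings do, and whether any of them is better. Suppose data of age $j$ receive weight $\varphi(j/m)$, where $m$ is the memory length. We prove that the static regret is $O(T/m+\log m)$ for every condition number if the kernel $\varphi(\min\{s,t\})\varphi(|s-t|)$ is positive semi-definite. Otherwise it is $\Omega(T)$ on some scalar problem. In particular, every finite window fails, whatever its shape. We then determine the exact trade-off between static regret and the rate of recovery after a change. At equal worst-case static regret, the best no-regret weights computable with $r$ accumulators recover exactly $1+\cos\frac{\pi}{r+1}$ times as fast as a forgetting factor. Over all no-regret weights, the supremum is $2$.

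## 1 Introduction

Least-squares estimates are often computed from streams whose underlying model drifts. Examples arise in channel equalization, echo cancellation and system identification [1, 2].

In the online formulation, the learner commits to $\theta_t\in\mathbb R^n$ in round $t$. It then observes $(A_t,y_t)$ and pays $f_t(\theta_t)$, where $f_t(\theta)=\frac12\|y_t-A_t\theta\|^2$. The data may be adversarial.

*Static regret* compares the learner with the best fixed parameter. *Dynamic regret* compares it with a sequence $z_1,\dots,z_T$ of path length $V=\sum_{t=2}^T\|z_t-z_{t-1}\|$:

$$
\mathcal R_s=\sum_{t=1}^T f_t(\theta_t)-\min_z\sum_{t=1}^T f_t(z),\qquad
\mathcal R_d=\sum_{t=1}^T\big(f_t(\theta_t)-f_t(z_t)\big).
$$

We write $\mathcal R_d^*$ and $V^*$ when $z_t$ is the minimizer $\theta_t^*$ of $f_t$.

Yuan and Lamperski [3] analyzed the estimate that gives weight $\gamma^j$ to data of age $j$. With $1-\gamma=T^{-\beta}$ they proved $\mathcal R_s=O(T^{1-\beta})$, and for $A_t=I$ also $\mathcal R_d^*=O(T^\beta(1+V^*))$. For general $A_t$, their contraction argument needs $\gamma$ below a threshold set by the condition number, which conflicts with the static bound.

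Later work keeps the geometric weights. It includes the discounted Vovk–Azoury–Warmuth forecaster [4], an extension to logistic regression [5], and aggregation over forgetting factors [6]. Foster and Hart [7] truncate geometric weights at a point that depends on the target accuracy. Ensembles of learners attain the minimax dynamic rate $\tilde O(T^{1/3}V^{2/3})$ [8], but our subject is the weighted least-squares estimate itself.

Other window shapes are common in adaptive filtering, where they are compared under statistical assumptions [2]. In the worst case, Schneider and Vodrahalli [9] showed that mean-based algorithms for the experts problem have linear regret on a rectangular window. To our knowledge, the following question has not been studied: *which weights give least squares sublinear regret, and is the forgetting factor the best of them?*

We make four contributions.

1. We give a necessary and sufficient condition on the shape of the weights. Every shape that meets it attains $\mathcal R_s=O(T^{1-\beta})$ and $\mathcal R_d^*=O(1+T^\beta V^*)$ together, for every condition number.
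2. For log-concave shapes, we reduce the condition to the sign of one Fourier transform. We also rule out every shape that decays faster than exponentially.
3. We find the exact leading constant of the dimension-free static regret. For geometric weights and condition number $\delta$, this removes a factor $(1+\delta)^2$ from the bound in the proof of [3, Theorem 10].
4. We show that geometric weights are not optimal. For each number of accumulators, we construct the no-regret weights that recover fastest at a given static regret.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_P^2=x^\top Px$, $s\wedge t=\min\{s,t\}$, and $\mathrm i=\sqrt{-1}$. A kernel $K$ is positive semi-definite (PSD) if every finite matrix $[K(x_a,x_b)]$ is. An even function $\rho$ is positive definite if the kernel $\rho(s-t)$ is PSD. The Laplace transform is $\hat\rho(s)=\int_0^\infty e^{-sx}\rho(x)\,dx$.

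## 2 Weighted Online Least-Squares Algorithm

We adopt the least-squares assumptions of [3]. With $H_t=A_t^\top A_t$ and $b_t=A_t^\top y_t$, they read

$$
lI\preceq H_t\preceq uI,\qquad \|y_t\|\le D,\qquad \delta:=u/l. \tag{1}
$$

The parameter is unconstrained. Corollary 2 below removes the need for $l>0$.

A *profile* is a right-continuous function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=1$ and at most countably many discontinuities, such that $(1+x)^p\varphi(x)$ is bounded for some $p>2$.

> **Algorithm 1: Weighted Online Least-Squares**
>
> Given a profile $\varphi$ and a memory length $m$, set $k_j=\varphi(j/m)$ and $\theta_1=0$. For $t\ge2$, play
> $$\theta_t=\arg\min_\theta\sum_{j=1}^{t-1}k_jf_{t-j}(\theta)=\Big(\sum_{j=1}^{t-1}k_jH_{t-j}\Big)^{-1}\sum_{j=1}^{t-1}k_jb_{t-j}.$$

The profile $e^{-x}$ gives recursive least squares with $\gamma=e^{-1/m}$. In general, put

$$
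\mu=\int_0^\infty\varphi,\qquad M_t=\sum_{j=0}^{t-1}k_j,\qquad M=\sum_{j\ge0}k_j,\qquad \tau=\frac{\sum_{j\ge1}jk_j}{M-1}.
$$

Here $\tau$ is the mean age of the data in use. Dominated convergence, applied to $\varphi(\lceil mx\rceil/m)$, gives $M/m\to\mu$ and $\tau/m\to\mu^{-1}\int_0^\infty x\varphi(x)\,dx$.

Fix $\bar x>0$ such that $\varphi\ge\frac12$ on $[0,\bar x]$. We always take $m$ large enough that $m\ge\max\{2,1/\bar x\}$ and, under (1), $M\ge2\delta$. Constants in $O(\cdot)$ depend only on $\varphi,l,u,D$. Since $M_t\ge\frac12\min\{t,\bar xm\}$ and $\sum_t(M-M_t)=\sum_jjk_j$, we have

$$
\sum_{t\ge1}\Big(\frac1{M_t}-\frac1M\Big)\le\sum_{t\le\bar xm}\frac2t+\frac{2\tau}{\bar xm}=O(\log m). \tag{2}
$$

Call $\varphi$ *admissible* if the kernel

$$
K(s,t)=\varphi(s\wedge t)\,\varphi(|s-t|),\qquad s,t\ge0,
$$

is PSD. We have $K(0,t)=\varphi(t)$ and $K(0,0)=1$. By taking a Schur complement, $\varphi$ is admissible if and only if $C(s,t)=K(s,t)-\varphi(s)\varphi(t)$ is PSD.

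**Theorem 1.** *Let $\varphi$ be a profile.*

1. *If $\varphi$ is admissible, then in every dimension and for all data satisfying (1),*
$$\mathcal R_s\le\frac{\delta D^2}{2(M-\delta)}\,T+O(\log m).$$
2. *If $\varphi$ is not admissible, there are positive constants $l,u,D,c,L$ with the following property. For all large $m$ and all $T\ge2Lm$, some scalar data satisfying (1) give $\mathcal R_s\ge cT$.*

Both parts come from one identity. Its change of variables is in the spirit of the multiplier method of stability theory [10].

**Lemma 1.** *Let $k_0=1,k_1,\dots$ be real numbers and $C_{ij}=k_{i\wedge j}k_{|i-j|}-k_ik_j$. Let $f_1,\dots,f_T$ be quadratic with Hessians $H_t$, and let $z,\theta_1,\dots,\theta_T$ be arbitrary vectors. Put*

$$
P_t=\sum_{j=0}^{t-1}k_jH_{t-j},\qquad g_t=\sum_{j=0}^{t-1}k_j\nabla f_{t-j}(\theta_t).
$$

*Set $\psi_t=0$ for $t>T$, and define $\psi_T,\dots,\psi_1$ by $\theta_t-z=\sum_{j\ge0}k_j\psi_{t+j}$. Then*

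$$
\sum_{t=1}^T\big(f_t(\theta_t)-f_t(z)\big)=\sum_{t=1}^T\Big(g_t^\top\psi_t-\tfrac12\psi_t^\top P_t\psi_t\Big)-\frac12\sum_{s=1}^T\sum_{i,j\ge0}C_{ij}\,\psi_{s+i}^\top H_s\psi_{s+j}. \tag{3}
$$

*Proof.* Translate so that $z=0$, and write $f_t(\theta)-f_t(0)=\frac12\theta^\top H_t\theta-b_t^\top\theta$. Then $\sum_{j=0}^{t-1}k_jb_{t-j}=P_t\theta_t-g_t$. Exchanging the order of summation gives

$$
\sum_sb_s^\top\theta_s=\sum_t\psi_t^\top(P_t\theta_t-g_t).
$$

Abbreviate $[i,j]_s=\psi_{s+i}^\top H_s\psi_{s+j}$. Then $\theta_s^\top H_s\theta_s=\sum_{i,j}k_ik_j[i,j]_s$, and

$$
\sum_t\psi_t^\top P_t\theta_t=\sum_s\sum_{i\le j}k_ik_{j-i}[i,j]_s=\frac12\sum_s\sum_{i,j}k_{i\wedge j}k_{|i-j|}[i,j]_s+\frac12\sum_t\psi_t^\top P_t\psi_t.
$$

Substituting these into $\sum_s(\frac12\theta_s^\top H_s\theta_s-b_s^\top\theta_s)$ gives (3). ∎

*Proof of Theorem 1, part 1.* For each $s$, the inner double sum in (3) is the trace inner product of two PSD matrices, so it is nonnegative. Maximizing the remaining terms over $\psi_t$ gives

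$$
\sum_{t=1}^T\big(f_t(\theta_t)-f_t(z)\big)\le\frac12\sum_{t=1}^T\|g_t\|^2_{P_t^{-1}}. \tag{4}
$$

For Algorithm 1, the normal equations give $g_t=\nabla f_t(\theta_t)$. Together with Cauchy–Schwarz they also give $\sum_{j\ge1}k_j\|A_{t-j}\theta_t\|^2\le\sum_{j\ge1}k_j\|y_{t-j}\|^2$. Hence $\|\theta_t\|\le D/\sqrt l$ and $f_t(\theta_t)=O(1)$.

Now $\|g_t\|^2\le2uf_t(\theta_t)$ and $P_t\succeq lM_tI$. Using (2) and $f_t(0)\le D^2/2$, we get

$$
\mathcal R_s\le\sum_{t=1}^T\frac{\delta}{M_t}f_t(\theta_t)\le\frac\delta M\Big(\mathcal R_s+\frac{TD^2}2\Big)+O(\log m).
$$

Rearranging proves the claim. ∎

Part 2 is proved in the Appendix. We turn to tracking, which depends on the share of weight on data of age at least $a$, namely $\bar k_a=\sum_{j\ge a}k_j/(M-1)$. Note that $\sum_{a\ge1}\bar k_a=\tau$.

**Lemma 2.** *For every profile and every $t\ge2$,*

$$
\|\theta_t-\theta_t^*\|\le\delta\sum_{s=2}^t\bar k_{t-s+1}\|\theta_s^*-\theta_{s-1}^*\|.
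$$

*Consequently, $\sum_{t=2}^T\|\theta_t-\theta_t^*\|\le\delta\tau V^*$.*

*Proof.* Since $b_s=H_s\theta_s^*$, we have

$$
\|\theta_t-\theta_t^*\|\le\delta\,\frac{\sum_{j=1}^{t-1}k_j\|\theta^*_{t-j}-\theta^*_t\|}{\sum_{j=1}^{t-1}k_j}.
$$

After the triangle inequality, $\|\theta_s^*-\theta_{s-1}^*\|$ has coefficient $\delta\sum_{j=t-s+1}^{t-1}k_j/\sum_{j=1}^{t-1}k_j$. The fraction is at most one, so adding $\sum_{j\ge t}k_j$ to its numerator and denominator cannot decrease it. ∎

**Corollary 1.** *If $\varphi$ is admissible and $\|z_t\|\le D/\sqrt l$, then $\mathcal R_d=O(T/m+\log m+mV)$. For $m=T^\beta$ with fixed $\beta\in(0,1)$, we have $\mathcal R_s=O(T^{1-\beta})$ and $\mathcal R_d^*=O(1+T^\beta V^*)$.*

Thus the conflict noted at the end of [3] comes from requiring contraction in every single round. The two regret bounds themselves are compatible.

The same condition governs regression with singular $H_t$, such as a single feature vector per round. Suppose $A_t$ is revealed before the prediction. The weighted form of the Vovk–Azoury–Warmuth forecaster [11, 12] is

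$$
\theta_t=\Big(\sum_{j=0}^{t-1}k_j\big(H_{t-j}+I/m\big)\Big)^{-1}\sum_{j=1}^{t-1}k_jb_{t-j}. \tag{5}
$$

**Corollary 2.** *Assume only $H_t\preceq uI$ and $\|y_t\|\le D$. If $\varphi$ is admissible, the regret of (5) against any fixed $z$ is $O\big(\|z\|^2T/m+n(1+T/m)\log m\big)$. Otherwise, part 2 of Theorem 1 holds for (5).*

Both corollaries are proved in the Appendix.

## 3 From the Kernel Condition to a Frequency Test

Admissibility involves a kernel in two variables. This section relates it to a function of one variable. Define the *decay rate*

$$
\lambda=\liminf_{x\to\infty}\frac{-\log\varphi(x)}x\in[0,\infty],
$$

and for finite $\nu\ge0$ let $\rho_\nu(x)=e^{\nu|x|/2}\varphi(|x|)$.

**Theorem 2.**

1. *If $\varphi$ is admissible, then $\lambda<\infty$ and $\rho_\lambda$ is positive definite.*
2. *If, for some $\nu\ge0$, the function $e^{\nu x}\varphi(x)$ is nondecreasing and $\rho_\nu$ is positive definite, then $\varphi$ is admissible.*

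*Proof.* For part 1, set $\varphi=0$ on the negative axis. This extends $K$ by zero to a PSD kernel on $\mathbb R$. Take $\nu=0$ or $0<\nu<\lambda$, so that $I_\nu=\int e^{\nu x}\varphi(x)\,dx$ is finite and positive. Then

$$
e^{\nu s/2}e^{\nu t/2}\int_{\mathbb R}e^{\nu x}K(s+x,t+x)\,dx=I_\nu\,\rho_\nu(s-t).
$$

The left side is a PSD kernel, so $\rho_\nu$ is positive definite. In particular, $\frac12e^{\nu\bar x/2}\le\rho_\nu(\bar x)\le\rho_\nu(0)=1$. Therefore $\lambda<\infty$, and we may let $\nu\to\lambda$.

For part 2, let $G(x)=e^{\nu x}\varphi(x)$ and factor

$$
K(s,t)=G(s\wedge t)\cdot\rho_\nu(s-t)\cdot e^{-\nu s/2}e^{-\nu t/2}.
$$

The first factor equals $G(s)\wedge G(t)$ and so is PSD. The other two are also PSD, and the Schur product theorem applies. ∎

**Corollary 3.** *No profile with $\lambda=\infty$ is admissible. This includes the Gaussian and every profile of bounded support. A log-concave profile is admissible if and only if $\lambda<\infty$ and $\rho_\lambda$ is positive definite.*

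*Proof.* If $-\log\varphi$ is convex and $\lambda<\infty$, its slope never exceeds $\lambda$. So $e^{\lambda x}\varphi(x)$ is nondecreasing. All claims now follow from Theorem 2. ∎

For example, take $\varphi(x)=(1+cx)e^{-2x}$ with $c\ge0$. The Fourier transform of $\rho_2$ is

$$
\frac{2\big(1+c+(1-c)\omega^2\big)}{(1+\omega^2)^2}.
$$

With $m=T^\beta$, the regret is therefore sublinear for $c\le1$ and can be linear for every $c>1$.

The kernel $K$ also appears in Kingman's theory of regenerative phenomena [13]. Let $Z_t$ indicate that a Markov chain is in its initial state at time $t$, and let $\varphi(t)=\mathbb EZ_t$. Then $K(s,t)=\mathbb EZ_sZ_t$, so such profiles are admissible. However, they satisfy $\varphi(s+t)\ge\varphi(s)\varphi(t)$, which forces $\varphi(x)\le e^{-\lambda x}$ and hence $\lambda\mu\le1$. The improvements in the next section require admissible profiles outside this class.

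## 4 Trading Static Regret Against Recovery

We now compare admissible profiles. Fix $l,u,D$ and define

$$
\mathsf S_m=\limsup_{T\to\infty}\frac{\sup\mathcal R_s}T,\qquad
\mathsf C_m=\inf\,\liminf_{t\to\infty}\frac{-\log\|\theta_t-\theta_t^*\|}{t}.
$$

The supremum ranges over all dimensions and all data satisfying (1). The infimum ranges over those infinite data sequences whose minimizers are eventually constant. Thus $\mathsf S_m$ is the worst static regret per round, and $\mathsf C_m$ is the guaranteed exponential rate of recovery after a change. For geometric weights, $e^{-\mathsf C_m}=\gamma$ is the limiting contraction factor in [3, Lemma 1].

**Proposition 1.** *For every admissible profile, as $m\to\infty$,*

$$
\mathsf S_m=(1+o(1))\frac{\delta D^2}{2\mu m},\qquad \mathsf C_m=\frac\lambda m.
$$

The proof is in the Appendix. It follows that, at a given static regret, the recovery rate is proportional to $\lambda\mu$. This product is unchanged by rescaling the argument of $\varphi$, and it equals $1$ for a forgetting factor.

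To account for computation, say that $\varphi$ has *order at most $r$* if $\hat\varphi$ is rational with denominator of degree at most $r$. Equivalently, $\varphi(x)=v^\top e^{Fx}v'$ for an $r\times r$ matrix $F$ and vectors $v,v'$. The sums in Algorithm 1 can then be updated recursively with $r$ accumulators, each holding one matrix and one vector. Order one is classic recursive least squares.

**Theorem 3.** *Every admissible profile satisfies $\lambda\mu<2$. Among admissible profiles of order at most $r$,*

$$
\max\lambda\mu=1+\cos\frac\pi{r+1}.
$$

The cosine is the constant in Fejér's inequality for nonnegative trigonometric polynomials [14], and our construction uses his extremal polynomial. The upper bound must allow arbitrary poles. It uses a phase-averaging idea familiar from Clark measures and the numerical ranges of compressed shifts [15, 16].

### 4.1 The upper bound

We may assume $\lambda>0$. By Theorem 2, $\rho_\lambda\le1$, so $\varphi(x)\le e^{-\lambda x/2}$ and $\lambda\mu\le2$. Equality would force $\varphi(x)=e^{-\lambda x/2}$, whose decay rate is not $\lambda$. Hence $\lambda\mu<2$.

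Now let $\varphi$ have order at most $r$, rescale so that $\lambda=2$, and put $\rho=\rho_2$. The transform $\hat\rho(s)$ converges for $\operatorname{Re}s>-1$. It can therefore be written as a strictly proper fraction whose denominator $E_0$ is real, has degree $r$, and has all its roots in $\operatorname{Re}s\le-1$.

By Bochner's theorem,

$$
\sigma(\omega)=\frac1\pi\operatorname{Re}\hat\rho(\mathrm i\omega)=\frac{R(\omega)}{|E_0(\mathrm i\omega)|^2}
$$

is a probability density and $\rho(x)=\int\sigma(\omega)\cos(\omega x)\,d\omega$. The polynomial $R$ is even and has degree below $2r$, so $\deg R\le2r-2$. Also,

$$
\mu=\hat\rho(1)=\int\frac{\sigma(\omega)}{1+\omega^2}\,d\omega.
$$

Fix $0<\omega_0<\tan\frac\pi{2(r+1)}$, let $E(s)=(1+s)E_0(s)$, and set

$$
Y(\omega)=\frac{\omega^2-\omega_0^2}{1+\omega^2}\,\sigma(\omega)=\frac{(\omega^2-\omega_0^2)R(\omega)}{E(\mathrm i\omega)E(-\mathrm i\omega)},\qquad
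\Theta(\omega)=\frac{E(-\mathrm i\omega)}{E(\mathrm i\omega)}.
$$

For $j\ge1$, the product $Y\Theta^j$ is a rational function of $s=\mathrm i\omega$. It has no poles in $\operatorname{Re}s\ge0$ and is $O(|s|^{-2})$. Cauchy's theorem gives $\int Y\Theta^j=0$. Since $Y$ is real and $|\Theta|=1$, the same holds for $j\le-1$. Uniform approximation by trigonometric polynomials then yields

$$
\int Y(\omega)\,\chi(\Theta(\omega))\,d\omega=\int Y(\omega)\,d\omega \tag{6}
$$

for every continuous function $\chi$ on the unit circle with mean one.

Each of the $r+1$ linear factors of $E(\mathrm i\omega)$ has the form $\mathrm i\omega+\zeta$ with $\operatorname{Re}\zeta\ge1$. Its argument increases by at most $2\arctan\omega_0$ over $[-\omega_0,\omega_0]$. Hence $\Theta$ maps this interval onto an arc of length at most $4(r+1)\arctan\omega_0<2\pi$.

Choose $\chi\ge0$ with mean one that vanishes on this arc. Since $Y\ge0$ outside the interval, (6) gives

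$$
0\le\int Y=1-(1+\omega_0^2)\mu.
$$

Letting $\omega_0\to\tan\frac\pi{2(r+1)}$ gives $\lambda\mu=2\mu\le2\cos^2\frac\pi{2(r+1)}=1+\cos\frac\pi{r+1}$. ∎

### 4.2 The optimal profiles

Let $L_j$ be the Laguerre polynomials. We need a classical inequality, whose short proof is recalled in the Appendix.

**Lemma 3.** *For all $q\ge0$ and $y\ge0$, $S_q(y):=\sum_{j=0}^q(-1)^jL_j(y)\ge0$.*

Put $\alpha=\pi/(r+1)$. Let $v_j=\sqrt{2/(r+1)}\,\sin(j\alpha)$ for $1\le j\le r$ and $v_j=0$ otherwise, and let $a_j=\sum_iv_iv_{i+j}$. Then $a_0=1$ and $a_j=0$ for $j\ge r$. The relation $v_{j-1}+v_{j+1}=2v_j\cos\alpha$, valid for $1\le j\le r$, gives $a_1=\cos\alpha$.

The $a_j$ are nonincreasing for $j\ge0$. Indeed, $v$ is a nonnegative combination of indicators of concentric intervals, and the overlap of two such intervals cannot grow as one is shifted away.

Define

$$
\varphi_r(x)=e^{-2x}G(x),\qquad G(x)=1+2\sum_{j=1}^{r-1}(-1)^{j-1}a_j\int_0^xL_{j-1}(2y)\,dy.
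$$

We check the two hypotheses of Theorem 2, part 2, with $\nu=2$. First, summation by parts and Lemma 3 give

$$
G'(x)=2\sum_{q=0}^{r-2}(a_{q+1}-a_{q+2})S_q(2x)\ge0.
$$

So $G$ is a polynomial of degree below $r$ that is nondecreasing on $[0,\infty)$. Hence $\varphi_r$ is a profile of order at most $r$ with $\lambda=2$.

Second, the Laplace transform of $L_j(2x)$ is $(s-2)^j/s^{j+1}$. For $\rho(x)=e^{-|x|}G(|x|)$ and $\zeta=(1-s)/(1+s)$, this gives

$$
\hat\rho(s)=\frac1{1+s}+\frac2{(1+s)^2}\sum_{j\ge1}a_j\zeta^{j-1}.
$$

At $s=\mathrm i\omega$ we have $|\zeta|=1$ and $(1+s)^2\zeta=1+\omega^2$. Therefore

$$
\operatorname{Re}\hat\rho(\mathrm i\omega)=\frac{1+2\operatorname{Re}\sum_{j\ge1}a_j\zeta^j}{1+\omega^2}=\frac{\big|\sum_jv_j\zeta^j\big|^2}{1+\omega^2}\ge0.
$$

Thus $\rho$ is positive definite and $\varphi_r$ is admissible. Finally, $\lambda\mu=2\hat\rho(1)=1+a_1=1+\cos\alpha$. This completes the proof of Theorem 3. ∎

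The first three optimal profiles are as follows.

| $r$ | $\varphi_r(x)$ | $\lambda\mu$ |
|---|---|---|
| 1 | $e^{-2x}$ | $1$ |
| 2 | $(1+x)e^{-2x}$ | $3/2$ |
| 3 | $\big(1+(\sqrt2-\frac12)x+\frac12x^2\big)e^{-2x}$ | $1+1/\sqrt2$ |

To run $\varphi_2$, set $\gamma=e^{-2/m}$ and $X_1=X_1'=0$, and update

$$
X_{t+1}=\gamma\big(X_t+[\,H_t\ \ b_t\,]\big),\qquad X'_{t+1}=\gamma X'_t+X_{t+1}/m.
$$

Then $X_t+X_t'$ contains the two sums in Algorithm 1.

The exponential profile with the same asymptotic static regret is $e^{-4x/3}$, since both have $\mu=3/4$. The profile $\varphi_2$ recovers $3/2$ times as fast. Its normalized tail $(1+2x/3)e^{-2x}$ is also below $e^{-4x/3}$ at every positive age. Its limiting mean age, and hence the bound $\delta\tau V^*$ of Lemma 2, is smaller by the factor $8/9$.

## 5 Conclusion

Weighted least squares has sublinear regret for all condition numbers exactly when the kernel $\varphi(s\wedge t)\varphi(|s-t|)$ is PSD. This excludes every finite window, but it admits weights that improve on the forgetting factor. With $r$ accumulators, the optimal gain in recovery rate is $1+\cos\frac\pi{r+1}$.

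These results concern the unprojected estimate, and the exact static constant is a worst case over the dimension. We have not determined the optimal profile for one fixed dimension and condition number, or the smallest mean age attainable at a given static regret.

## Appendix

**Proof of Theorem 1, part 2:** We first build a short instance on a coarse time grid. We then repeat its losses in bursts.

*Step 1: a negative direction on a grid.* Choose $0\le x_1<\dots<x_q$ and real $\alpha_a$ with $\sum_{a,b}\alpha_a\alpha_bC(x_a,x_b)<0$. Fix an integer $J$ so large that

$$
\sum_{a,b}\alpha_a\alpha_bC(x_a,x_b)+\frac1J\sum_a\alpha_a^2\varphi(x_a)<0. \tag{7}
$$

For a mesh $h>0$, put $x_0=n_0=0$ and $n_a=n_{a-1}+J+\lceil(x_a-x_{a-1})/h\rceil$. For $a=1,\dots,q$, let $\psi_i=\alpha_a/J$ on the cluster $n_a\le i<n_a+J$. Let $\psi_i=0$ elsewhere.

As $h\to0$, the points $ih$ of cluster $a$ tend to $x_a$ from the right. Their distances to the points of cluster $b\ge a$ tend to $x_b-x_a$, also from the right. By right-continuity, the left side of

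$$
\sum_{i,j}C(ih,jh)\psi_i\psi_j+\sum_i\varphi(ih)\psi_i^2<0 \tag{8}
$$

tends to that of (7). So (8) holds for all small $h$. Fix such an $h$ for which $\varphi$ is continuous at every positive multiple of $h$; this excludes only countably many values. Put $\kappa_j=\varphi(jh)$ and $N=n_q+J$.

*Step 2: a short instance.* For $0\le i\le N$, define

$$
\vartheta_i=\sum_{j\ge0}\kappa_j\psi_{i+j},\qquad \ell_i(\theta)=\tfrac12c_i\theta^2-d_i\theta,\qquad Q_i=\sum_{j=0}^i\kappa_j\ell_{i-j},
$$

where $c_0=1$ and $c_1=\dots=c_N=\epsilon\in(0,1)$. Since $\kappa_0=1$, we can choose $d_0,d_1,\dots$ in turn so that $\vartheta_i$ minimizes $Q_i$. Apply Lemma 1 with weights $\kappa_j$ and $z=0$. All its $g_i$ vanish, so

$$
\Gamma:=\sum_{i=0}^N\ell_i(\vartheta_i)=-\frac12\sum_{s=0}^Nc_s\Big(\sum_{i,j}C(ih,jh)\psi_{s+i}\psi_{s+j}+\sum_i\kappa_i\psi_{s+i}^2\Big).
$$

The brackets do not depend on $\epsilon$, and the one with $s=0$ is negative by (8). Fix $\epsilon$ small enough that $\Gamma>0$.

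For $0<\xi<1$, the function $Q_{i,\xi}=Q_i-(1-\xi)\ell_i$ has second derivative at least $\xi\epsilon$. Let $\vartheta_{i,\xi}$ be its minimizer. Adding the inequalities $Q_{i,\xi}(\vartheta_{i,\xi})\le Q_{i,\xi}(\vartheta_i)$ and $Q_i(\vartheta_i)\le Q_i(\vartheta_{i,\xi})$ gives

$$
\ell_i(\vartheta_{i,\xi})\ge\ell_i(\vartheta_i). \tag{9}
$$

*Step 3: bursts.* Take $w\in(0,h)$, $L\ge2(N+1)h+2$ and $l\in(0,\epsilon)$, to be fixed below. Put $W=\lceil wm\rceil$ and divide time into periods of $\lceil Lm\rceil$ rounds.

In each complete period, burst $i\in\{0,\dots,N\}$ occupies positions $i\lceil hm\rceil+1,\dots,i\lceil hm\rceil+W$ and carries the loss $\ell_i$. Every other round carries the background loss $\frac l2\theta^2$. Up to additive constants, these are least-squares losses satisfying (1) with $u=1$ and $D=\max_i|d_i|/\sqrt{c_i}$.

Consider the $s$-th round of burst $i$, and put $\xi=(s-1)/W$. For large $m$, divide the objective of Algorithm 1 by $W$ and compare its linear and quadratic coefficients with those of $Q_{i,\xi}$. There are three sources of error. The implied constants below depend only on $\varphi$ and the short instance.

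- Past rounds of burst $i-j$ in the current period have ages within $2wm$ of $jhm$. Replacing their weights by $\kappa_j$ produces exactly $Q_{i,\xi}$. The error tends to zero with $w$, by continuity at $h,\dots,Nh$ and right-continuity at $0$.
- Bursts in earlier periods have ages at least $Lm/2$. Their total weight is $O(m/L)$, so they contribute $O(1/(wL))$.
- Background rounds contribute at most $lM/W=O(l/w)$.

Choose $w$ small, then $L$ large and $l$ small. This makes the error as small as we wish, uniformly over all burst rounds and all large $m$.

*Step 4: the regret.* Fix $\xi_0\in(0,1)$ such that $2\xi_0\sum_i(\ell_i(\vartheta_i)-\min\ell_i)\le\Gamma/4$. For $\xi\ge\xi_0$, the quadratics $Q_{i,\xi}$ have bounded coefficients and second derivatives at least $\xi_0\epsilon$. Their minimizers are therefore uniformly stable under small changes of the coefficients. By Step 3 and (9), we can fix $w,L,l$ so that, for all large $m$,

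$$
\ell_i(\theta_t)\ge\ell_i(\vartheta_i)-\frac\Gamma{4(N+1)}
$$

in every round of burst $i$ with $\xi\ge\xi_0$.

For large $m$, each burst has at most $2\xi_0W$ other rounds, and there we use $\ell_i(\theta_t)\ge\min\ell_i$. Background rounds have nonnegative regret against $z=0$. Each complete period thus contributes at least $W\Gamma/2$ to the regret against $0$. For $T\ge2Lm$ there are at least $T/(4Lm)$ complete periods, so $\mathcal R_s\ge\frac{w\Gamma}{8L}T$. ∎

**Proof of Corollary 1:** The static bound is Theorem 1. Both $\theta_t$ and $\theta_t^*$ have norm at most $D/\sqrt l$, so Lemma 2 gives

$$
\mathcal R_d^*=\frac12\sum_t\|\theta_t-\theta_t^*\|_{H_t}^2\le\frac{uD}{\sqrt l}\big(\|\theta_1^*\|+\delta\tau V^*\big).
$$

For a general comparator, put $y_t'=y_t-A_tz_t$. Algorithm 1 is linear in the labels. Hence $\theta_t=\theta_t'+\theta_t''$, where $\theta'_t$ and $\theta''_t$ are its outputs on the labels $y_t'$ and $A_tz_t$. All these vectors are bounded, so

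$$
f_t(\theta_t)-f_t(z_t)\le\tfrac12\|y_t'-A_t\theta_t'\|^2-\tfrac12\|y_t'\|^2+O(\|\theta_t''-z_t\|).
$$

By Theorem 1 for the labels $y_t'$, the first two terms sum to at most $O(T/m+\log m)$. By Lemma 2 for the labels $A_tz_t$, the last term sums to $O(1+mV)$. ∎

**Proof of Corollary 2:** Suppose $\varphi$ is admissible, and apply (4) to the losses $f_t(\theta)+\|\theta\|^2/(2m)$. The matrix inverted in (5) is then $P_t$, and $g_t=-b_t$. Hence

$$
\sum_t\big(f_t(\theta_t)-f_t(z)\big)\le\frac{T\|z\|^2}{2m}+\frac{D^2}2\sum_t\operatorname{Tr}(P_t^{-1}H_t).
$$

Split time into blocks of $\lfloor\bar xm\rfloor$ rounds. Let $U_t$ be $I/m$ plus the sum of $H_s$ over the rounds $s\le t$ of the current block. Then $P_t\succeq U_t/2$. Concavity of $\log\det$ gives

$$
\operatorname{Tr}(U_t^{-1}H_t)\le\log\det U_t-\log\det(U_t-H_t).
$$

Each of the $O(1+T/m)$ blocks therefore contributes at most $2n\log(1+u\bar xm^2)$ to the sum of traces.

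For the converse, (5) adds $O(1)$ to the quadratic coefficient of the objective in Algorithm 1. This is an extra error of $O(1/W)$ in Step 3 above, and it vanishes as $m\to\infty$. ∎

**Proof of Proposition 1:** Theorem 1 gives the upper bound on $\mathsf S_m$. For the lower bound, identify $\mathbb R^{2d}$ with $\mathbb C^d$, and call coordinate $t\bmod d$ *active* in round $t$. Let $A_t$ multiply the active coordinate by $\sqrt u$ and the others by $\sqrt l$. Let $y_t$ equal $De^{\mathrm i\omega t/d}$ in the active coordinate and zero elsewhere.

The normal equations are diagonal. As $t\to\infty$,

$$
f_t(\theta_t)-f_t(0)\ge-\operatorname{Re}\langle y_t,A_t\theta_t\rangle\longrightarrow\frac{-uD^2\sum_{j\ge1}k_{jd}\cos(j\omega)}{l(M-1)+(u-l)\sum_{j\ge1}k_{jd}}.
$$

Under the probability density $(1-\cos\omega)/(2\pi)$ on $[0,2\pi]$, the cosine sum has mean $-k_d/2$. Some $\omega$ therefore makes it at most $-k_d/2$. As $m\to\infty$, we have $k_d\to1$ and $m^{-1}\sum_jk_{jd}\to\mu/d$. Hence

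$$
\liminf_{m\to\infty}m\,\mathsf S_m\ge\frac{\delta D^2}{2\mu\big(1+(\delta-1)/d\big)}.
$$

Letting $d\to\infty$ proves the first claim.

For the recovery rate, suppose the minimizer is constant from round $t_0$ on. Lemma 2 gives $\|\theta_t-\theta_t^*\|\le\delta V^*\bar k_{t-t_0+1}$ for $t>t_0$. For fixed $m$, and for $\nu=0$ or $0<\nu<\lambda$, the sequence $e^{\nu a/m}\bar k_a$ is bounded. Thus $\mathsf C_m\ge\lambda/m$.

Conversely, take scalar data with $A_t=\sqrt l$, $y_1=D$, and $y_t=0$ for $t\ge2$. Then $|\theta_t-\theta_t^*|\ge Dk_{t-1}/(M\sqrt l)$ for $t\ge2$. The principal minor of $K$ at the points $s$ and $s+x$ gives $\varphi(s+x)\ge\varphi(s)\varphi(x)^2$. Since $1/m\le\bar x$, it follows that $k_{\lceil ms\rceil}\ge\varphi(s)/4$. Letting $s\to\infty$ along a sequence attaining the lower limit that defines $\lambda$ gives $\mathsf C_m\le\lambda/m$. ∎

**Proof of Lemma 3:** For $|w|<1$, the Laguerre generating function and Mehler's formula for the Hermite polynomials $\mathcal H_j$ state [17] that

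$$
\sum_{j\ge0}(-1)^jL_j(y)w^j=\frac{e^{yw/(1+w)}}{1+w},\qquad
\sum_{j\ge0}\frac{\mathcal H_j(\sqrt{y/2})^2}{2^jj!}\,w^j=\frac{e^{yw/(1+w)}}{\sqrt{1-w^2}}.
$$

Dividing the first series by $1-w$ gives $\sum_qS_q(y)w^q$. This equals the second series multiplied by $(1-w^2)^{-1/2}$. Both factors have nonnegative coefficients, so $S_q(y)\ge0$. ∎
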